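# Computability of Optimal Transport Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-computability of optimizers is usually traced to the input, since a Turing machine can read real parameters only approximately. We show that in optimal transport it persists when the input is exact. We construct two probability measures on $\mathbb R^3$, one carried by finitely many flat triangles and one by finitely many quadratic triangles, with all coefficients rational. Their squared Wasserstein-2 distance is rational, yet none of their optimal transport plans is computable, and no algorithm can approach the set of optimal plans to a prescribed accuracy. This single instance is as hard as any computable transport problem. The proof embeds arbitrary piecewise affine, area-preserving planar dynamics into the subdifferential of a convex function on $\mathbb R^3$. As consequences, transport solvers have no computable stop criterion for the plan, uniqueness of the optimal plan is undecidable, and optimal plans can be non-computable for every Wasserstein-$p$ distance.

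## 1 Introduction

The value and the optimizers of a convex problem can behave very differently on a digital computer. Lee, Boche and Kutyniok [15] showed for several classical problems that no algorithm produces an optimizer, even up to a fixed error, although the value may be computable. They attribute this to the real-valued parameters of the problems, and they suggest analog and quantum machines as a possible remedy.

This raises a basic question. Does a standard convex problem at least have a computable optimizer when it is specified exactly, by finitely many integers? We show that the answer is negative for optimal transport with quadratic cost in three-dimensional space.

### 1.1 Optimal Transport Problems

Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$. A *plan* is a probability measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$ with marginals $\mu$ and $\nu$. The Wasserstein distances are defined by
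$$W_p(\mu,\nu)^p=\min_\gamma\int|x-y|^p\,d\gamma(x,y).$$
We write $Opt(\mu,\nu)$ for the set of minimizers when $p=2$. It is nonempty, convex and weakly compact.

A *Kantorovich potential* is a Lipschitz function $\varphi$ on $\operatorname{supp}\mu$ that minimizes
$$J(\varphi)=\int\varphi\,d\mu+\int\varphi^*d\nu,\qquad \varphi^*(y)=\max_{x\in\operatorname{supp}\mu}\big(\langle x,y\rangle-\varphi(x)\big).$$
By duality, $\min J=\max_\gamma\int\langle x,y\rangle\,d\gamma$. Moreover, every potential satisfies $\varphi(x)+\varphi^*(y)=\langle x,y\rangle$ on the support of every optimal plan [23].

### 1.2 Computability

An optimizer can fail to be computable in three increasingly strong senses.

1. No algorithm maps real parameters to optimizers. Each single instance may still have a simple solution.
2. A single instance has no computable optimizer, and its data are arbitrary computable functions. Such functions can hide infinitely many undecidable questions in their fine structure.
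3. A single instance has no computable optimizer, and its data are finitely many rational coefficients.

This paper is about the third sense.

### 1.3 Previous Work

The results of [15] are of the first kind. They include the dual maximizer of a Wasserstein-1 problem on an interval. Related theorems concern capacity-achieving distributions [5] as well as linear programs and sparse recovery [3]. The model result of the second kind is Specker's computable function with no computable maximizer [22].

Results of the third kind are known for discrete problems such as tilings [19]. Rational data also occur in the non-computability of finite-state channel capacity [9], but there the value itself is out of reach. We know of no earlier transport problem with a finite algebraic description and no computable optimal plan.

By Brenier's theorem [6], the optimal plan is unique if one marginal is absolutely continuous. Gangbo and McCann [10] studied measures on hypersurfaces, where mass can split and uniqueness can fail. McCann and Rifford [17] related non-uniqueness to a dynamics induced by the cost. The link between plans on two graphs and invariant functions is classical; see the rotation example in [1].

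We also use established simulation techniques. The encoding of Turing machines by piecewise affine planar maps is due to Moore [18]. Such maps have been realized in three dimensions by light rays [20], piecewise constant flows [2] and Euler flows [7]. The reversible walk around a tree of configurations comes from [21, 14].

### 1.4 Our Contributions

Theorem 1 gives a pair of surface measures in $\mathbb R^3$ with rational data and no computable optimal plan. It also determines exactly which oracles can solve this instance.

The main new ingredient is Theorem 2. For the quadratic cost, all optimal plans lie in the subdifferential of one convex function, so there is no freedom to encode a machine in the cost. We show that such a subdifferential can nevertheless carry any rational piecewise affine planar bijection of determinant one. The optimal plans then correspond to the invariant functions of that map.

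From this we derive the absence of stop criteria, non-approximability up to a constant on a discrete parameter space, undecidability of uniqueness, and an extension to all Wasserstein distances. In the opposite direction, some Kantorovich potential is always computable for the measures considered here.

### 1.5 Impact of our Results

- *Exact input does not help.* The instance in Theorem 1 is a finite string.
- *Other hardware does not help.* On finite inputs, Turing machines simulate Blum–Shub–Smale machines [4] with algebraic constants, as well as quantum computers with computable amplitudes.
- *Cost does not control the plan.* Plans of nearly optimal cost are easy to compute. No computable bound converts their excess cost into a distance from the optimal plans.

### 1.6 Outline

Section 2 collects the notions from computability that we need. Section 3 states the main results, Section 4 gives applications, and Section 5 lists open questions. Sections 6 and 7 contain the proofs.

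## 2 Introduction to Computability

### 2.1 Computable Measures

**Definition 1.** Let $\Delta\subset\mathbb R^2$ be the standard triangle, with uniform distribution $\lambda$. A **mesh measure of degree $k$** on $\mathbb R^d$ is a finite convex combination $\sum_j c_j\,(g_j)_\#\lambda$. Here the weights $c_j>0$ are rational, and each $g_j:\Delta\to\mathbb R^d$ is an embedding given by polynomials of degree at most $k$ with rational coefficients.

A mesh measure is handed to an algorithm as its list of coefficients. For outputs we use the standard weak notion [12]. Call a probability measure *rational* if it has finitely many atoms, with rational positions and masses.

**Definition 2.** A compactly supported probability measure $\gamma$ is **computable** if a Turing machine outputs, on input $k$, a rational measure within $W_1$-distance $2^{-k}$ of $\gamma$. A set of measures is **approximable** if a Turing machine outputs, on input $k$, a rational measure within $W_1$-distance $2^{-k}$ of some member of the set.

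In the second notion the member may depend on $k$.

### 2.2 Separating Sets

For $i\in\{0,1\}$, let $H_i$ be the set of $e\in\mathbb N$ such that the $e$-th Turing machine halts on empty input with output $i$. A set is *separating* if it contains $H_1$ and is disjoint from $H_0$. No separating set is decidable.

**Definition 3.** An oracle has **PA degree** if it computes a separating set.

These are exactly the oracles that compute a complete consistent extension of Peano arithmetic [13].

### 2.3 Effectively Compact Sets

A compact subset of a computable metric space is *effectively compact* if its finite covers by basic balls can be enumerated. Examples are the probability measures on a rational cube, and the functions on the support of a mesh measure with given rational bounds on size and Lipschitz constant. The property passes to computable images, and to intersections with zero sets of computable functions.

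We use three standard facts about a nonempty effectively compact set.

- **(F1)** If it is a singleton, its element is computable.
- **(F2)** Every oracle of PA degree computes one of its elements [13].
- **(F3)** If it is a convex subset of $\mathbb R^N$, it has a computable element [16].

## 3 Main Results

**Theorem 1 (Main Theorem).** *There are mesh measures $\mu$ of degree 2 and $\nu$ of degree 1 on $\mathbb R^3$ with the following properties.*

1. *$W_2(\mu,\nu)^2$ is rational. Some Kantorovich potential is a maximum of finitely many rational quadratic polynomials, and some optimal plan is induced by a map.*
2. *No optimal plan is computable. The set $Opt(\mu,\nu)$ is not even approximable.*
3. *For any oracle, the following are equivalent: it computes an optimal plan; $Opt(\mu,\nu)$ is approximable relative to it; it has PA degree.*

The optimal plans between any two computable measures form an effectively compact set. By (F2), an oracle that solves this one instance therefore solves every computable instance, in every dimension.

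Theorem 1 rests on a general realization theorem. By a *polygon* we mean a compact convex polygon with rational vertices and nonempty interior.

**Definition 4.** A **system** $(\Omega,T,G_0,G_1)$ consists of:

- a finite disjoint union $\Omega$ of polygons;
- a map $T$, given by two finite tilings $(A_j)$ and $(B_j)$ of $\Omega$ by polygons and by rational affine bijections $T_j:A_j\to B_j$ of determinant 1;
- two *gates* $G_0,G_1\subset\Omega$, which are finite, possibly empty, unions of polygons and have disjoint interiors.

A measurable function $t:\Omega\to[0,1]$ is **admissible** if $t\circ T=t$ and $t=i$ on $G_i$ for $i=0,1$.

Statements about systems are understood modulo Lebesgue null sets. In this sense $T$ is a measure-preserving bijection.

**Theorem 2 (Realization).** *From a system one can compute mesh measures $\mu$ of degree 2 and $\nu$ of degree 1 on $\mathbb R^3$, and a rational number $w$, such that the following hold.*

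- *(a) $W_2(\mu,\nu)^2\ge w$, with equality if and only if an admissible function exists.*
- *(b) In that case there is an affine bijection $t\mapsto\gamma_t$ from the admissible functions onto $Opt(\mu,\nu)$. If $t$ takes values in $\{0,1\}$, then $\gamma_t$ is induced by a map. Some Kantorovich potential is a maximum of finitely many rational quadratic polynomials.*
- *(c) For every polygon $R\subset\Omega$ disjoint from the gates, one can compute a 1-Lipschitz function $f_R$ on $\mathbb R^6$ and a rational $a_R>0$ such that*
$$\int f_R\,d\gamma_t=0\ \text{ if } t=0\text{ on }R,\qquad \int f_R\,d\gamma_t\ge a_R\ \text{ if } t=1\text{ on }R.$$

*The function $f_R$, the number $a_R$, and a ball containing both supports can be chosen independently of the gates.*

For example, if both gates are empty, then $Opt(\mu,\nu)$ is a line segment exactly when $T$ is ergodic.

## 4 Applications

### 4.1 Stop Criteria

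Transport problems are solved in practice by discretization, sampling, or entropic regularization [8]. Suppose the iterates stay on a fixed compact set, their marginals converge to $\mu$ and $\nu$, and their cost converges to the minimum. By compactness, they then approach $Opt(\mu,\nu)$. However, one cannot know how long to wait.

**Theorem 3 (Stop criteria).** *Let $\mu,\nu$ be the measures of Theorem 1, and let $\operatorname{dist}$ denote the $W_1$-distance to $Opt(\mu,\nu)$.*

- *(a) If $(\gamma_n)$ is a computable sequence of measures, then no computable sequence $r_n\to0$ satisfies $\operatorname{dist}(\gamma_n)\le r_n$ for all $n$.*
- *(b) There is no computable sequence of rationals $\delta_k>0$ such that every plan $\gamma$ of cost at most $W_2(\mu,\nu)^2+\delta_k$ satisfies $\operatorname{dist}(\gamma)\le2^{-k}$.*
- *(c) No randomized machine that halts almost surely outputs, for every $k$ and with probability at least $2/3$, a rational measure $\gamma$ with $\operatorname{dist}(\gamma)\le2^{-k}$.*

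In particular, this instance satisfies no Hölder or logarithmic error bound, whatever the constants.

### 4.2 Discrete Parameter Spaces

We now return to the setting of [15], where the instance varies. Let $Y$ be the set of pairs of mesh measures of degree 2 in the unit ball of $\mathbb R^3$. Since $Y$ consists of finite strings, Borel–Turing and Banach–Mazur computability agree for functions on $Y$.

**Theorem 4 (Exact input).**

- *(a) There is $\alpha>0$ with the following property. If $G(\mu,\nu)\in Opt(\mu,\nu)$ for all $(\mu,\nu)\in Y$, then no function $G^*$ with $\sup_Y W_1(G,G^*)\le\alpha$ is computable.*
- *(b) Given $(\mu,\nu)\in Y$ and $w\in\mathbb Q$, it is undecidable whether $W_2(\mu,\nu)^2=w$.*
- *(c) Given $(\mu,\nu)\in Y$, it is undecidable whether the optimal plan is unique.*

By (c), sufficient conditions for uniqueness such as those in [10, 17] cannot be completed to a decidable criterion for piecewise quadratic surfaces.

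### 4.3 Other Wasserstein Distances

With two more dimensions, one pair of measures defeats all Wasserstein distances at once. This includes Monge's original cost $|x-y|$.

**Theorem 5 (All exponents).** *There are two computable measures on $\mathbb R^5$, each the image of a mesh measure under a semialgebraic map defined over $\mathbb Q$, with the following property. For every $p\in[1,\infty]$, their $W_p$-distance is $\sqrt2$ and no $W_p$-optimal plan is computable.*

### 4.4 What Remains Computable

The obstruction concerns the plan, and it requires non-uniqueness.

**Theorem 6 (Positive results).** *Let $\mu,\nu$ be computable measures on $\mathbb R^d$.*

- *(a) $W_2(\mu,\nu)$ is computable.*
- *(b) If the optimal plan is unique, it is computable. This applies if $d=1$ or if one of the measures is absolutely continuous.*
- *(c) If $\mu$ is a mesh measure, some Kantorovich potential is computable.*

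Mesh measures on $\mathbb R^2$ are absolutely continuous. So three is the smallest possible dimension in Theorem 1.

## 5 Future Work

- *Curves in the plane.* Our results do not cover measures carried by algebraic curves in $\mathbb R^2$. We do not know whether such instances always have a computable optimal plan.
- *Flat meshes.* Curved triangles enter our construction only through the lenses of Section 6.2. It is open whether both measures in Theorem 1 can have degree 1.
- *Size.* Our meshes are very large, and the constant $\alpha$ in Theorem 4 is very small. We have not tried to optimize either.

## 6 Proof of Theorems 1 and 2

We first route the orbits of $T$ through $\mathbb R^3$ as disjoint polygonal paths. We then build a convex function that is piecewise affine along these paths and strictly convex across them. The break points of the paths carry $\mu$, and the gradients on the segments between them carry $\nu$.

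All choices in the proof of Theorem 2 are rational and subject to first-order conditions over $\mathbb R$. They can therefore be found by search, using Tarski's decision procedure.

### 6.1 Pipes

A *pipe* is a convex polytope
$$P=\{x+\tau\xi:\ x\in F,\ 0\le\tau\le h(x)\}.$$
Here $F\subset\mathbb R^3$ is a planar polygon, the *direction* $\xi$ is transversal to $F$, the function $h$ is affine and positive on $F$, and all data are rational. The *end faces* are the entry face $\{\tau=0\}$ and the exit face $\{\tau=h\}$. The segments between them in direction $\xi$ are the *fibres*.

Let $p^-$ and $p^+$ be the projections of $\mathbb R^3$ along $\xi$ onto the entry and exit planes. Define affine functions $\tau^\pm$ by
$$x=p^-(x)+\tau^-(x)\,\xi=p^+(x)-\tau^+(x)\,\xi .$$
Then $h=\tau^-+\tau^+$ is constant on each fibre.

Call a tiling of $\Omega$ *straight* if, on each polygon of $\Omega$, it is the subdivision by finitely many lines. We may assume that both tilings of the system are straight. To see this, add to $\Omega$ a separate copy of each $A_j$. Let the new map send $s\in A_j$ to its copy, and the copy to $T_js$. Subdivide the first stage by all lines through edges of the $A_j$, and the second stage by the preimages of all lines through edges of the $B_j$. Both tilings of the new map are straight, and restriction to $\Omega$ identifies the admissible functions of the two systems.

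We place the polygons of $\Omega$ in disjoint vertical strips of $\mathbb R^2$, and write points of $\mathbb R^3$ as $(s,z)$ with $s\in\mathbb R^2$.

**Lemma 1.** *There is a finite family of pipes, arranged in one chain for each tile $A_j$, with the following properties.*

- *(P1) In each chain, the exit face of a pipe is the entry face of the next. The fibres of the chain join to paths $\Lambda(s)$ from $(s,0)$ to $(T_js,0)$, for $s\in A_j$.*
- *(P2) Two distinct pipes meet only in the common face of consecutive pipes, or in $\Omega\times\{0\}$. The set $\Omega\times\{0\}$ meets the pipes only in first entry faces and last exit faces.*
- *(P3) Call the planes spanned by facets of pipes* walls. *For each pipe there is a rational $\theta\in(0,1)$ such that its cross-section $\{\tau^-=\theta h\}$ meets no wall transversal to its direction.*

*Proof.* **Separating the tiles.** Suppose a polygon of $\Omega$ is tiled by the zero lines of affine functions $\eta_k$. Let $v_j$ be the gradient of the convex function $\sum_k|\eta_k|$ on the tile $A_j$. These gradients are distinct, and
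$$\langle a-a',v_j-v_l\rangle\ge0\qquad(a\in A_j,\ a'\in A_l).$$
If $a+zv_j=a'+zv_l$ with $z>0$ and $j\ne l$, the left side would equal $-z|v_j-v_l|^2<0$. So the sets $A_j+zv_j$ are pairwise disjoint for every $z>0$.

Now add $(rN,0)$ to the vectors of the $r$-th polygon from the left, with $N$ large. Then the $v_j$ are distinct, and disjointness holds, across all of $\Omega$. Choose vectors $v_j'$ for the tiles $B_j$ in the same way.

**Loops.** By general position, there are simple closed polygonal loops in $\mathbb R^3$, one for each $j$, that have rational vertices and meet only at the origin, with the following shape. Loop $j$ starts with the edge from $0$ to $(v_j,1)$, ends with the edge from $(v'_j,-1)$ to $0$, and has another edge pointing vertically upwards.

Through each vertex choose a rational plane that the incoming and outgoing edges cross in the same sense. At the origin take the horizontal plane. Projecting from each plane to the next along the connecting edge defines a linear return map of the horizontal plane. Its determinant is positive, because each projection preserves the orientations induced by the sense of crossing.

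**Adjusting the return map.** Let $v\in\mathbb Q^2$, and let $\beta$ be a rational linear form with $\beta(v)<1$. In coordinates centred at a point of the vertical edge, insert a short detour. It leaves the vertical line at the plane $z=\beta(s)$ in direction $(v,1)$, turns to direction $(-v,1)$ at a horizontal plane, and rejoins the vertical line at another horizontal plane. The condition $\beta(v)<1$ ensures that the first plane is crossed in a consistent sense.

The detour acts on horizontal displacements by $s\mapsto s-\beta(s)v$. If its first plane is raised by an offset $c\in\mathbb Q$, it acts by
$$s\mapsto s-(\beta(s)+c)\,v .$$
These maps include all rational translations, elementary shears, and positive scalings of one coordinate. They therefore generate the rational affine maps of positive determinant. With finitely many detours, short enough to keep the loops simple and disjoint, we make the return map of loop $j$ equal to $T_j$.

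**Thickening.** Dilate the loops and their planes by a large integer $L$, applying the offsets after the dilation. This leaves the return maps unchanged. Push $A_j\times\{0\}$ along loop $j$, from plane to plane.

For large $L$, each edge yields a pipe that lies within a distance independent of $L$ from that edge, and (P1) holds. Two pipes can then meet only if their edges share a vertex. At a vertex other than the origin, the two pipes lie on opposite sides of their common face. At the origin, first pipes lie in $\{z\ge0\}$ and last pipes lie in $\{z\le0\}$. By the choice of $v_j$ and $v_j'$, they are disjoint outside $\{z=0\}$. This proves (P2).

Finally, the number of walls is bounded independently of $L$, and their normals do not depend on $L$. A transversal wall thus meets a pipe in a set of bounded diameter, on which $\tau^-/h$ varies by $O(1/L)$. For large $L$, some rational $\theta\in(0,1)$ avoids all these values. This proves (P3). ∎

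### 6.2 The Potential

Let $U$ be the union of the pipes. For each pipe $P$ and a large rational $K$, define on $\mathbb R^3$
$$u_P^-=|p^-|^2-K(1-\theta)\tau^-,\qquad u_P^+=|p^+|^2-K\theta\,\tau^+,\qquad u_P=\max(u_P^-,u_P^+).$$
Both $u_P^\pm$ are convex quadratic polynomials whose Hessian has kernel $\mathbb R\xi$. Their difference is
$$u_P^+-u_P^-=|p^+|^2-|p^-|^2+K(\tau^--\theta h).$$
It increases along each fibre and vanishes where
$$\tau^-=\theta h+\big(|p^-|^2-|p^+|^2\big)/K. \tag{1}$$

We call the surface (1) in $P$ the *lens* of $P$. By (P3), for large $K$ the lens crosses every fibre in its interior and meets no transversal wall. In particular, $u_P(x)=|x|^2$ on both end faces. By (P2), the functions $u_P|_P$ therefore combine to a continuous function $u$ on $U$.

We use Hoffman's bound [11]: the distance to a nonempty polyhedron is at most a constant times the sum of the violations of its defining inequalities. If two pipes $P,P'$ intersect, it gives
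$$\operatorname{dist}(x,P\cap P')\le\text{const}\cdot|x-x'|\qquad(x\in P,\ x'\in P').$$
Disjoint pipes have positive distance. Hence $u$ is Lipschitz on $U$ for the Euclidean metric.

Let the walls be the zero sets of rational affine functions $\ell_1,\dots,\ell_r$, and put $\Phi=\sum_k|\ell_k|$. The walls cut the pipes into three-dimensional *cells*
$$C=\{\varepsilon_k\ell_k\ge0\text{ for all }k\},\qquad \varepsilon_k=\pm1.$$
Write $\Phi_C=\sum_k\varepsilon_k\ell_k$. For a cell $C\subset P$, a sign $\sigma$, and a large integer $M$, define
$$\varphi=u+M\Phi\ \text{ on }U,\qquad \varphi_{C,\sigma}=u_P^\sigma+M\Phi_C\ \text{ on }\mathbb R^3 .$$
The sets $C^\sigma=\{x\in C: u_P^\sigma(x)=u_P(x)\}$ are the *chambers*. Finally, put
$$\psi(y)=\max_{x\in U}\big(\langle x,y\rangle-\varphi(x)\big).$$

**Lemma 2.** *For large $M$, we have $\varphi=\max_{C,\sigma}\varphi_{C,\sigma}$ on $U$. Moreover, let $x_0\in C^\sigma$ and $y=\nabla\varphi_{C,\sigma}(x_0)$, and let $\xi$ be the direction of the pipe containing $C$. Then*
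$$\{x\in U:\ \varphi(x)+\psi(y)=\langle x,y\rangle\}=C^\sigma\cap(x_0+\mathbb R\xi).$$

*Proof.* By Hoffman's bound,
$$\Phi-\Phi_C=2\sum_k\max(0,-\varepsilon_k\ell_k)\ge c\,\operatorname{dist}(\cdot,C)$$
for some $c>0$. The function $u-u_P$ is Lipschitz on $U$ and vanishes on $C$, so $|u-u_P|\le c'\operatorname{dist}(\cdot,C)$ on $U$. There are finitely many cells. For large $M$ we thus obtain, for all of them,
$$\varphi\ge u_P+M\Phi_C+\operatorname{dist}(\cdot,C)\quad\text{on }U.$$
Hence $\varphi\ge\varphi_{C,\sigma}$ on $U$, with equality exactly on $C^\sigma$. The chambers cover $U$, which proves the first claim.

For $x\in U$, convexity now gives
$$\varphi(x)\ \ge\ \varphi_{C,\sigma}(x)\ \ge\ \varphi(x_0)+\langle y,x-x_0\rangle .$$
The first inequality is an equality exactly on $C^\sigma$. The second is an equality exactly on $x_0+\mathbb R\xi$. ∎

### 6.3 The Measures and Their Optimal Plans

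Discard those $s\in\Omega$ that lie on the boundary of a tile, or for which a fibre of $\Lambda(s)$ lies in a wall. Discard their orbits as well. This removes a null set.

For every remaining $s$, the walls and lenses cut $\Lambda(s)$ into $n(s)\ge2$ segments, which we call *links*. Index the links by
$$E=\{(s,k):1\le k\le n(s)\},$$
with Lebesgue measure on each level. Passing to the next link, and from $(s,n(s))$ to $(Ts,1)$, is a measure-preserving bijection $\hat T$ of $E$.

For a link $\omega$, let $\mathbf x(\omega)$ be its initial point. Its final point is then $\mathbf x(\hat T\omega)$. By (P2), the map $\mathbf x$ is injective, and a link contains no point of $\mathbf x(E)$ other than its two endpoints.

Each link is the intersection of a unique chamber $C^\sigma$ with a line in the direction of its pipe. The gradient $\nabla\varphi_{C,\sigma}$ is constant on this line, and we denote its value by $\mathbf y(\omega)$. By Lemma 2, $\mathbf y(\omega)$ determines the link, so $\mathbf y$ is injective. Lemma 2 also shows that for $x\in\mathbf x(E)$,
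$$\varphi(x)+\psi(\mathbf y(\omega))=\langle x,\mathbf y(\omega)\rangle\iff x\in\{\mathbf x(\omega),\mathbf x(\hat T\omega)\}. \tag{2}$$

Next we describe how these points depend on $s$. The points where a fibre crosses the walls are affine in $s$. Their order, and the side of each parallel wall on which the fibre lies, are therefore constant on the pieces of a finite subdivision of $\Omega$ into polygons. A lens meets no transversal wall, so its place in this order is constant as well.

On each such polygon, $\mathbf x(s,k)$ is a rational polynomial of degree at most 2, by (1). It is an embedding, since projecting along $\xi$ recovers $s$. Likewise, $\mathbf y(s,k)$ is rational, affine and injective in $s$, because the gradient may be evaluated at the entry point of the fibre.

Put $E_i=G_i\times\{1\}$. The sets $E_1$ and $\hat TE_0$ lie on different levels, so they are disjoint. Let $Z=|E|-|E_0|-|E_1|>0$, and define
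$$\mu=\frac1Z\int_{E\setminus(E_1\cup\hat TE_0)}\delta_{\mathbf x(\omega)}\,d\omega,\qquad \nu=\frac1Z\int_{E\setminus(E_0\cup E_1)}\delta_{\mathbf y(\omega)}\,d\omega .$$
Thus at the gate $G_1$ we delete a link together with its initial point, and at $G_0$ we delete a link together with its final point. After triangulation, $\mu$ and $\nu$ are mesh measures of degrees 2 and 1.

Set
$$w=\int(|x|^2-2\varphi)\,d\mu+\int(|y|^2-2\psi)\,d\nu .$$
By (2), this is a sum of integrals of rational polynomials over rational triangles, so $w\in\mathbb Q$. Every plan $\gamma$ satisfies
$$\int|x-y|^2d\gamma=w+2\int\big(\varphi(x)+\psi(y)-\langle x,y\rangle\big)\,d\gamma\ \ge\ w. \tag{3}$$
By (2) and disintegration with respect to $\nu$, equality holds exactly when $\gamma$ has the form
$$\gamma_t=\frac1Z\int_{E\setminus(E_0\cup E_1)}\Big(t(\omega)\,\delta_{(\mathbf x(\omega),\,\mathbf y(\omega))}+\big(1-t(\omega)\big)\,\delta_{(\mathbf x(\hat T\omega),\,\mathbf y(\omega))}\Big)\,d\omega .$$
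Here $t$ is a measurable function with values in $[0,1]$, and it is determined by $\gamma$.

It remains to decide when $\gamma_t$ has first marginal $\mu$. Extend $t$ by $t=i$ on $E_i$. Since $\hat T$ preserves measure, the first marginal of $Z\gamma_t$ has, in the parameter $\omega$, the density
$$\big(t(\omega)-\mathbf 1_{E_1}(\omega)\big)+\big(1-t(\hat T^{-1}\omega)-\mathbf 1_{E_0}(\hat T^{-1}\omega)\big).$$
The density of $Z\mu$ is $1-\mathbf 1_{E_1}(\omega)-\mathbf 1_{E_0}(\hat T^{-1}\omega)$. As $\mathbf x$ is injective, the two measures agree exactly when $t=t\circ\hat T^{-1}$. This means that $t(s,k)$ does not depend on $k$ and is an admissible function of $s$.

Since the minimal cost is attained, this proves (a) and the bijection in (b). If $t$ takes values in $\{0,1\}$, then $\gamma_t$ sends $\mathbf x(\omega)$ to $\mathbf y(\omega)$ where $t=1$, and to $\mathbf y(\hat T^{-1}\omega)$ where $t=0$. So it is induced by a map. Finally, equality in (3) and $\varphi^*\le\psi$ show that $\varphi$ is a Kantorovich potential. It has the stated form by Lemma 2.

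### 6.4 Reading a Plan

All the measures $\gamma_t$ are carried by finitely many compact *patches*. These are the images of the polygons of Section 6.3 under the polynomial maps $\omega\mapsto(\mathbf x(\omega),\mathbf y(\omega))$ and $\omega\mapsto(\mathbf x(\hat T\omega),\mathbf y(\omega))$. The patches do not depend on the gates.

Let $\kappa(s)=((s,0),\mathbf y(s,1))$. For almost every $s$, the point $\kappa(s)$ lies on only one patch. Indeed, $\mathbf y$ is injective and links have distinct endpoints, while the boundary and discarded parameters form null sets, whose polynomial images in $\mathbb R^2$ are null.

We can therefore find a rational point $s_0$ in the interior of $R$ and a rational $\rho>0$ such that the ball of radius $\rho$ around $\kappa(s_0)$ meets only one patch, and only within $\kappa(R)$. Let
$$f_R=\max\big(0,\ \rho-|\cdot-\kappa(s_0)|\big).$$
Then
$$\int f_R\,d\gamma_t=\frac1Z\int_R t(s)\,f_R(\kappa(s))\,ds .$$
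As $Z\le|E|$, any positive rational $a_R\le|E|^{-1}\int_Rf_R\circ\kappa$ satisfies (c). This completes the proof of Theorem 2. ∎

We will use (c) in the following form.

> **(∗)** Given a measure $\gamma$ with $W_1(\gamma,\gamma_t)\le a_R/3$ for some admissible $t$, one can compute a bit that equals $i$ whenever $t=i$ on $R$.

To obtain the bit, compute $\int f_R\,d\gamma$ up to an error of $a_R/10$ and compare the result with $a_R/2$.

### 6.5 From Machines to Systems

Consider a deterministic Turing machine with one two-sided tape and $b$ symbols. A *configuration* is a state together with an arbitrary tape $(a_n)_{n\in\mathbb Z}$, indexed so that the head is at $0$. Following [18], identify the tape with the point
$$s=(0.a_{-1}a_{-2}\ldots,\ 0.a_0a_1\ldots)\in[0,1]^2,$$
written in base $b$. One step of the machine is then described by finitely many *rules*. Each rule maps a rational rectangle in the square of one state affinely onto a rectangle in the square of the next state. Its linear part is $\operatorname{diag}(b,1/b)$ or $\operatorname{diag}(1/b,b)$.

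The step map need not be bijective, so we replace it by a walk. Form the graph whose vertices are the configurations and whose edges are the steps. By determinism, two configurations lie in the same component exactly when their runs merge. A component contains at most one *terminal* configuration, that is, one without a successor. If it contains one, it is a tree and all its runs end there.

Let $\Omega$ be the disjoint union of a copy of the domain and a copy of the range of each rule, together with one further square $Q$. Points of these copies represent half-edges of the graph. Points of $Q$ represent *stubs*, one attached to each configuration in the start state. Fix a cyclic order of the polygons of $\Omega$, and define two maps.

- $N$ sends a half-edge or stub to the next one attached to the same configuration.
- $F$ exchanges the two halves of each edge. On $Q$ it acts by a prescribed rational piecewise affine bijection $S$ of determinant 1.

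Then $T=F\circ N$ is a map as in Definition 4. An orbit that avoids $Q$ stays in one component. If $S$ is the identity, every orbit does.

**Lemma 3.** *Let $S$ be the identity. If a periodic orbit lies in a tree, it contains all half-edges of that tree.*

*Proof.* Let $\omega$ be a point of the orbit. If $N\omega$ is a stub, it is the next point. Otherwise the orbit leaves the vertex of $\omega$ along the edge of $N\omega$. It must come back, and in a tree it can do so only along the same edge, arriving at $N\omega$. So the orbit is invariant under $N$, and hence under $F$. The claim follows from connectedness. ∎

We apply the construction to a machine $\mathsf M$ whose tape has a read-only binary track and a work track. The initial content of both tracks is arbitrary. On the work track, $\mathsf M$ marks its initial cell and both ends of the interval it has visited. When it reaches a new cell whose work symbol is not blank, it stops without an answer. Until that happens, it behaves as it would on a blank work track.

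The program of $\mathsf M$ reads the binary track leftwards from cell $-1$ until it has seen a word $1^e0$. It then simulates the $e$-th Turing machine, using no cell to the left of $-e-1$. If the simulation ends with output $i\in\{0,1\}$, then $\mathsf M$ returns to its initial cell and enters a terminal state $\mathrm{halt}_i$. The start state is never re-entered. This machine has three properties.

- **(M1)** Runs from different start configurations never merge. Indeed, the start configuration is recovered by erasing the work track on the marked interval and returning to the marked cell.
- **(M2)** If a run from a start configuration reaches $\mathrm{halt}_i$, then the head is on its initial cell, and the binary track to its left reads $1^e0$ with $e\in H_i$.
- **(M3)** If $e\in H_i$, there is $m$ such that the run reaches $\mathrm{halt}_i$ whenever the binary track to the left reads $1^e0$ and the work track is blank on the cells $-e-1,\dots,m$.

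**Lemma 4.** *For the machine $\mathsf M$, the first return map of $T$ to $Q$ is $S$. For almost every $s\in Q$, the orbit stays in the component of $s$ until this return. If the run from $s$ reaches $\mathrm{halt}_i$, the orbit meanwhile visits a half-edge at that terminal configuration.*

*Proof.* First let $S$ be the identity. By Poincaré recurrence, almost every $s\in Q$ returns to $Q$. By (M1), its component contains only one stub, so $s$ returns to itself. If the run from $s$ terminates, the component is a tree and Lemma 3 applies.

For general $S$, the orbit is the same until the return, where it arrives at $S(s)$ instead of $s$. ∎

### 6.6 Proof of Theorem 1

Take the machine $\mathsf M$ and the shear
$$S(s_1,s_2)=(s_1,\ s_2+s_1\bmod1).$$
It keeps the left half of the tape fixed and keeps supplying new right halves. Let $G_i$ be the set of half-edges at configurations in the state $\mathrm{halt}_i$.

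*An admissible function exists.* An orbit that avoids $Q$ stays in one component, so it meets at most one gate. Along an orbit that meets $Q$, all visits to $Q$ have the same coordinate $s_1$. By Lemma 4 and (M2), such an orbit can meet $G_i$ only if $s_1$ encodes an index $e\in H_i$. So no orbit meets both gates. The indicator function of the union of the orbits that meet $G_1$ is therefore admissible. Theorem 2 now yields $\mu$ and $\nu$ with property 1.

*Admissible functions separate $H_0$ from $H_1$.* Let $R_e\subset Q$ be the rectangle of tapes whose cells $-1,\dots,-e-1$ carry $1^e0$ and blank work symbols. Suppose $e\in H_i$. By (M3), there is an interval $I$ such that the run from every $s\in R_e$ with $s_2\in I$ reaches $\mathrm{halt}_i$. For irrational $s_1$, the sequence $s_2+ns_1\bmod1$ enters $I$. By Lemma 4, almost every orbit through $R_e$ therefore meets $G_i$. Hence
$$t=i\ \text{ on }R_e\qquad\text{for every admissible }t\text{ and every }e\in H_i. \tag{4}$$

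Suppose now that $Opt(\mu,\nu)$ is approximable relative to an oracle. Given $e$, compute a rational measure within $a_{R_e}/3$ of some optimal plan, and apply (∗) to $R_e$. By (4), the resulting bits define a separating set. So the oracle has PA degree.

Conversely, $Opt(\mu,\nu)$ is effectively compact. By (F2), every oracle of PA degree computes an optimal plan, and thus also approximates $Opt(\mu,\nu)$. This proves property 3. Property 2 follows because no separating set is decidable. ∎

## 7 Proofs of applications

### 7.1 Stop Criteria

*Proof of Theorem 3.* (a) Given $k$, search for $n$ with $r_n<2^{-k-1}$, and approximate $\gamma_n$ to within $2^{-k-1}$. This would make $Opt(\mu,\nu)$ approximable.

(b) Subdivide the parameter triangles of both meshes finely, and replace each small piece by a point mass. Solve the resulting rational linear program. Then spread each entry of its solution as a product measure over the corresponding two pieces. This gives a computable plan whose excess cost is below any prescribed $\delta_k$. So $Opt(\mu,\nu)$ would again be approximable.

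(c) Given $e$, run the machine with accuracy $a_{R_e}/3$ and apply (∗). Since the machine halts almost surely, the probability of obtaining the bit 1 is computable from $e$. By (4), it is at least $2/3$ for $e\in H_1$ and at most $1/3$ for $e\in H_0$. Computing it to within $1/10$ would give a decidable separating set. ∎

### 7.2 Discrete Parameter Spaces

*Proof of Theorem 4.* A common rational dilation moves both measures into the unit ball, and it only rescales plans and costs. We may therefore ignore this normalization. In (a), a single factor works for all the instances used.

(a) Take the machine $\mathsf M$, and let $S$ be the baker's map, which is ergodic. Let $G_i^e$ be the set of half-edges at configurations in the state $\mathrm{halt}_i$ whose binary track to the left reads $1^e0$. This is a finite union of rectangles. Lemma 4, (M2), (M3) and ergodicity give the following alternative.

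- If $e\in H_i$, almost every orbit through $Q$ meets $G_i^e$.
- If $e\notin H_i$, almost no orbit through $Q$ meets $G_i^e$.

Orbits that avoid $Q$ meet at most one of $G_0^e$ and $G_1^e$. So the system $(\Omega,T,G_0^e,G_1^e)$ has an admissible function for every $e$. If $e\in H_i$, all its admissible functions equal $i$ on $Q$.

Theorem 2 yields a computable sequence of pairs $(\mu_e,\nu_e)$, supported in one ball, with $f_Q$ and $a_Q$ independent of $e$. If $G^*$ were computable with error at most $\alpha=a_Q/3$, then applying (∗) to $G^*(\mu_e,\nu_e)$ would decide a separating set.

(b) Use the same map $T$, with gates $G_0=G_0^e$ and $G_1=Q$. By the alternative above, an admissible function exists exactly when $e\notin H_0$. Now apply Theorem 2(a).

(c) Given $e$, build a machine with a separator symbol that it never writes or erases. Its head sweeps back and forth between two consecutive separators. The cells in between hold a configuration of the $e$-th Turing machine and a binary counter.

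Each round trip advances the stored configuration, unless that configuration is halting, and increments the counter. Malformed data or lack of space make the machine stop. When the counter overflows, the machine also stops, unless the stored configuration is halting. In that case it overwrites the block with the initial configuration and the counter value zero, and it continues.

Any cycle between two separators must contain a reset, followed by an overflow at a halting configuration. So such a cycle exists only if the $e$-th machine halts. Conversely, if it halts, every sufficiently long block gives a cycle.

Apply the construction of Section 6.5 without the square $Q$. Let $G_0$ be the set of half-edges at terminal configurations, and let $G_1=\emptyset$. The function $t=0$ is admissible. By Theorem 2(b), the optimal plan is unique exactly when almost every orbit meets $G_0$.

If the $e$-th machine halts, the configurations on cycles have positive measure, and their components contain no terminal configuration. So the optimal plan is not unique.

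Suppose it does not halt. Almost every tape has separators on both sides, so almost every configuration lies in a tree with one terminal configuration. By Poincaré recurrence, almost every point of $G_0$ returns to $G_0$ infinitely often. It can return only to the finitely many half-edges at its own terminal configuration, so it is periodic. By Lemma 3, its orbit covers its tree. The rules preserve null sets, so the exceptional trees form a null set. Hence almost every orbit meets $G_0$, and the optimal plan is unique. ∎

### 7.3 Other Wasserstein Distances

*Proof of Theorem 5.* Let $\mu,\nu,\varphi,\psi$ be as in the proof of Theorem 1. Map the two supports into the unit sphere of $\mathbb R^5$ by
$$\iota(x)=\frac{(x,\varphi(x),1)}{|(x,\varphi(x),1)|},\qquad \iota'(y)=\frac{(y,-1,-\psi(y))}{|(y,-1,-\psi(y))|}.$$
These maps are computable and semialgebraic over $\mathbb Q$. Their inverses are quotients of coordinates with denominators bounded away from zero, so they are computable too.

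The product $\langle\iota(x),\iota'(y)\rangle$ is a positive multiple of $\langle x,y\rangle-\varphi(x)-\psi(y)\le0$. Hence $|\iota(x)-\iota'(y)|\ge\sqrt2$. By (3), equality holds $\gamma$-almost everywhere exactly when $\gamma\in Opt(\mu,\nu)$.

For every $p\in[1,\infty]$, the $W_p$-optimal plans between $\iota_\#\mu$ and $\iota'_\#\nu$ are therefore the images of the elements of $Opt(\mu,\nu)$, and the distance is $\sqrt2$. By Theorem 1, none of these plans is computable. ∎

### 7.4 What Remains Computable

*Proof of Theorem 6.* (a) Approximate $\mu$ and $\nu$ by rational measures on a fixed cube, solve a linear program, and use the triangle inequality.

(b) Apply (F1) to $Opt(\mu,\nu)$. Uniqueness in the stated cases is classical [6, 23].

(c) Let $\mu=\sum_{j=1}^Nc_j(g_j)_\#\lambda$, and let $\rho$ be a rational bound for $|y|$ on $\operatorname{supp}\nu$. Let $\mathcal K$ be the set of $\rho$-Lipschitz Kantorovich potentials that vanish at $g_1(0)$. It is nonempty by duality and convex because $J$ is convex. It is effectively compact because $J$ and its minimum are computable.

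Fix an optimal plan $\gamma$. For each $x\in\operatorname{supp}\mu$, choose $y(x)$ with $(x,y(x))\in\operatorname{supp}\gamma$. For every $\varphi\in\mathcal K$, the point $x$ minimizes $\varphi-\langle\cdot,y(x)\rangle$. Hence
$$\nabla(\varphi\circ g_j)(s)=Dg_j(s)^{\mathsf T}\,y(g_j(s))\qquad\text{for almost every }s\in\Delta .$$
The right side does not depend on $\varphi$. So the Lipschitz function $\varphi\circ g_j$ is determined up to a constant, and the linear map $\varphi\mapsto(\varphi(g_j(0)))_{j\le N}$ is injective on $\mathcal K$.

By (F3), the image of $\mathcal K$ contains a computable point. Its preimage in $\mathcal K$ is an effectively compact singleton, which is computable by (F1). ∎
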